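# The Speed at Which the Difference of Convex Algorithm Traces an Edge under Truncated Quadratic Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the difference of convex algorithm (DCA) for anisotropic truncated quadratic regularization extends or erases an edge that it has partly found. For a straight step edge we obtain an exact law. The speed, in pixels per iteration, is a quantile of an explicit measure on the rational numbers. As a function of the contrast it is a devil's staircase, and it vanishes on an interval that we give in closed form. For smoothing parameter $\mu<12$ the law holds for the two-dimensional iteration over the whole range of contrasts. For every $\mu$ it is realized by travelling fronts at all speeds up to $1/2$, and some restriction of this kind is necessary. We also obtain the corresponding law for Richardson preconditioning at moderate contrast. In the Mumford–Shah scaling with mesh size $h$, the speed is asymptotic to an explicit constant divided by $\log(1/h)$.

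## 1 Introduction

The subject of this paper is the anisotropic truncated quadratic model for denoising and segmentation,

$$
\min_x\ F(x)=\frac12\|x-g\|^2+\frac\mu2\sum_e\min\big(|(\nabla x)_e|^2,\tau^2\big),\qquad \tau=\sqrt{\lambda/\mu}. \tag{ATQ}
$$

Here $g$ is the observed image, $\lambda,\mu>0$, and $e$ runs over the *bonds*, that is, the pairs of adjacent pixels. A bond is *cut* if $|(\nabla x)_e|\ge\tau$, and the cut bonds form the *edge set* of $x$. This is the weak membrane of Blake and Zisserman [2].

With $\chi^t$ the indicator of the edge set of $x^t$, the DCA iteration is

$$
(I-\mu\Delta)x^{t+1}=g+\mu\nabla^*(\chi^t\nabla x^t),\qquad \Delta=-\nabla^*\nabla . \tag{1.1}
$$

It is a form of the half-quadratic iteration of [10]. Deng and Sun [7] embed it in a preconditioned algorithm with extrapolation, for which they study global convergence and the local linear rate. Iteration (1.1) is their algorithm with an exact linear solver and metric $M=I$, in which case the extrapolation cancels.

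Local rates describe the end of a run, and general complexity bounds such as [11] describe the decay of a residual. Neither tells us how edges are drawn. Cutting a bond increases the difference across the next one, so an edge that has been partly found may extend itself, much as in Canny's hysteresis thresholding [2, 3]. It may also stall or be erased. We ask which of these happens, and at what speed.

The closest earlier work is in mechanics and lattice dynamics. The stalling of a crack in a lattice is known as lattice trapping [15]; see [13] for a recent rigorous study of a nonlinear lattice. Slepyan [14] computed trapping ranges and continuous-time crack speeds by Wiener–Hopf factorization. Those solutions presuppose that bonds break along one line only, which can fail [12]. In discrete time, Coutinho and Fernandez [5, 6] found devil's staircases for the front speed of coupled bistable maps whose two affine branches have the same slope. The map that arises from (1.1) has slopes $0$ and $1$. We solve it by a fluctuation identity for random walks, which is the probabilistic counterpart of Wiener–Hopf factorization.

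Our contributions are as follows. First, we find the speed law for a step edge of contrast $c$, where $\tau<c<\tau\sqrt{1+4\mu}$. For the explicit kernel $\kappa$ in (2.1), let

$$
\nu=\sum_{k\ge1}\frac1k\sum_{j\in\mathbb Z}\kappa^{*k}_j\,\delta_{j/k}. \tag{1.2}
$$

The end of the detected edge moves at the unique speed $v$ with

$$
\nu\big((-\infty,v)\big)\le\log(c/\tau)\le\nu\big((-\infty,v]\big). \tag{1.3}
$$

Second, we prove that no bond off the edge is ever cut, so that this law describes (1.1) itself. This holds at all speeds when $\mu<12$, which includes the denoising parameters of [7]. For travelling fronts with $v\le1/2$ it holds for every $\mu$. Third, we show that Richardson preconditioning changes only the clock of the random walk. Fourth, we show that rational speeds persist exactly on finite, slightly noisy images, and we determine the speed as $\mu\to\infty$.

Section 2 proves the speed law and treats preconditioners. Section 3 draws consequences for denoising and segmentation, and Section 4 discusses what remains open.

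## 2 Edge fronts of DCA: speed and preconditioners

### 2.1 Preliminaries and reduction to the line

We work with bounded images on $\mathbb Z^2$, where $I-\mu\Delta$ is invertible. Finite images are treated in Section 3.1. Dividing all images by $\tau$, we set $\tau=1$. Put

$$
\sigma=\sqrt{1+4\mu},\qquad \rho=1-\frac1\sigma,\qquad R=\frac{\sigma-1}{\sigma+1}.
$$

The data are $g(i,j)=c/2$ for $j\ge1$ and $g(i,j)=-c/2$ for $j\le0$. Let $e_i$ be the bond from $(i,0)$ to $(i,1)$, and let $\Gamma=\{e_i:i\in\mathbb Z\}$. We assume $1<c<\sigma$ throughout. Below this range the data have no cut bond. Above it, linear smoothing already cuts all of $\Gamma$, by (2.2) below.

For $a(\theta)=\mu^{-1}+2-2\cos\theta$, define kernels $\kappa$ and $r$ on $\mathbb Z$ by their Fourier series

$$
\hat\kappa=1-\sqrt{\frac a{a+4}},\qquad \hat r=\frac{a+2-\sqrt{a(a+4)}}2 . \tag{2.1}
$$

They satisfy $\hat r+1/\hat r=a+2$ and $\hat\kappa=2\hat r/(1+\hat r)$. We write $\bar\kappa,\bar r$ for the kernels with $\mu=\infty$.

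**Lemma 1.**

(i) *The kernels $\kappa,r$ are even and positive, with sums $\rho,R$. The kernels $\bar\kappa,\bar r$ have sum one, and $\kappa_j<\bar\kappa_j$, $r_j<\bar r_j$ for all $j$.*

(ii) *$\kappa*\kappa\le2\kappa$.*

(iii) *We have $\bar\kappa_0=1/2$, $\sum_{j\ge1}\bar\kappa_j=1/4$ and $\sum_{j\ge1}\bar r_j=1/\pi$. For every $k\in\mathbb Z$,*

$$
\bar\kappa_k\le2\sum_{j>k}\bar\kappa_j,\qquad \bar r_k\le\bar r_{k+1}+\sum_{j>k}\bar r_j .
$$

*Proof.* Both symbols have the form

$$
\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\omega(\psi)\,d\psi}{a(\psi)+2-2\cos\theta},
$$

with $\omega=2-2\cos\psi$ for $\hat\kappa$ and $\omega=2\sin^2\psi$ for $\hat r$. Their $j$-th coefficients are therefore

$$
\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\omega(\psi)\,\hat r(\psi)^{|j|}}{\sqrt{a(\psi)(a(\psi)+4)}}\,d\psi .
$$

These are positive and strictly increasing in $\mu$. By Cauchy–Schwarz they are log-convex in $j\ge0$. The sums are the values of the symbols at $\theta=0$. This proves (i).

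For (ii), note that $2\hat\kappa-\hat\kappa^2=4/(a+4)$ has positive coefficients.

For $\mu=\infty$, substituting $y=\cos(\theta/2)$ in the Fourier integrals of (2.1) gives

$$
\bar\kappa_0=\tfrac12,\qquad \bar r_0=1-\tfrac2\pi,\qquad \bar r_1=\tfrac2\pi-\tfrac12 .
$$

This yields the stated sums and both inequalities at $k=0$, the second because $\pi<10/3$. By log-convexity, the ratio of each right side to its left side is nondecreasing in $k\ge0$. For $k<0$, the left sides are at most $1/2$ and the tail sums are at least $1/2$. ∎

**Lemma 2.** *Suppose that the edge set of $x^t$ lies in $\Gamma$. Let $w^t_i=(\nabla x^t)_{e_i}$ and $b^t_i=w^t_i\mathbf 1[|w_i^t|\ge1]$. Then $x^{t+1}$ is odd under $j\mapsto1-j$, and*

$$
w^{t+1}=(1-\rho)c+\kappa*b^t. \tag{2.2}
$$

*Put*

$$
h^t_i=w^t_i-w^t_{i+1},\qquad \varphi^t=w^{t+1}-b^t .
$$

*For $j\ge1$, the differences of $x^{t+1}$ along row $j$ are $-\frac12r^{*(j-1)}*h^{t+1}$. Its differences between rows $j$ and $j+1$ are $r^{*j}*\varphi^t$.*

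*Proof.* The right side of (1.1) is odd, so $x^{t+1}$ is odd. Write $x^{t+1}=(c-U)/2$ on $j\ge1$. Then (1.1) becomes

$$
\mathcal LU=2J(c-b^t). \tag{2.3}
$$

Here $J$ places a sequence in row $1$ and zeros elsewhere. The matrix $\mathcal L$ has entries $-1$ between adjacent pixels of the half-plane. Its diagonal is $\mu^{-1}+5$ in row $1$ and $\mu^{-1}+4$ in the other rows.

Since $\hat r+1/\hat r=a+2$ and $(a+3-\hat r)\hat\kappa=2$, the bounded solution is

$$
U(\cdot,j)=r^{*(j-1)}*\kappa*(c-b^t). \tag{2.4}
$$

Now $w^{t+1}=c-U(\cdot,1)$, which gives (2.2) and the horizontal differences. The vertical differences follow from $\frac12(1-\hat r)\hat\kappa=\hat r(1-\hat\kappa)$. ∎

A *profile* is a bounded, nonnegative, nonincreasing sequence $w$ such that $w_i\ge1$ exactly for $i\le p$, for some integer $p$ called its *tip*.

Recursion (2.2) maps profiles to profiles. Indeed, $w^{t+1}$ is nonincreasing, and its limits at $-\infty$ and $+\infty$ are

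$$
(1-\rho)c+\rho w^t_{-\infty}>1\qquad\text{and}\qquad(1-\rho)c<1 .
$$

We write $p_t$ for the tip of $w^t$, and $\chi^t_i=\mathbf 1[i\le p_t]$.

We shall use the following identity of Sparre Andersen [1]; see [9, Section XII.7]. If $Y_k$ are the partial sums of i.i.d. real random variables and $0<\rho<1$, then

$$
(1-\rho)\sum_{n\ge0}\rho^n\,\mathbb P(Y_1\le0,\dots,Y_n\le0)=\exp\Big(-\sum_{k\ge1}\frac{\rho^k}k\,\mathbb P(Y_k>0)\Big). \tag{2.5}
$$

The identity also holds with $\le$ and $>$ replaced by $<$ and $\ge$.

### 2.2 Travelling fronts and the speed law

The measure $\nu$ in (1.2) is even and has total mass $\sum_k\rho^k/k=\log\sigma$. It is carried by $\mathbb Q$ and has an atom at every rational number. Put

$$
c_-(v)=\exp\nu\big((-\infty,v)\big),\qquad c_+(v)=\exp\nu\big((-\infty,v]\big).
$$

For each $c\in(1,\sigma)$ there is exactly one $v=v(c)$ with $c_-(v)\le c\le c_+(v)$.

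Let $S_k$ be a random walk with step law $\kappa/\rho$. Let $N$ be independent of it, with $\mathbb P(N=n)=(1-\rho)\rho^n$ for $n\ge0$. Define

$$
Z=\max_{1\le k\le N}(S_k+kv),\qquad G(y)=c\,\mathbb P(Z\le y),
$$

where $Z=-\infty$ if $N=0$.

**Lemma 3.** *Let $v\in\mathbb R$, and let $c=c_-(v)$ or $c_-(v)<c<c_+(v)$. Then $w_i^t=G(vt-i)$, $t\in\mathbb Z$, is a sequence of profiles solving (2.2), with $p_t=\lfloor vt\rfloor$.*

We call this solution the *front* of speed $v$.

*Proof.* Conditioning on the first step gives

$$
G(y)=(1-\rho)c+\sum_j\kappa_j\,\mathbf 1[y-v-j\ge0]\,G(y-v-j).
$$

At $y=v(t+1)-i$ this is (2.2), provided that $G(y)\ge1$ exactly when $y\ge0$.

Apply (2.5) to $Y_k=S_k+kv$. By the symmetry of $S_k$,

$$
\mathbb P(Z\le0)=1/c_-(v),\qquad \mathbb P(Z<0)=1/c_+(v). \tag{2.6}
$$

Thus $G(y)\ge1$ for $y\ge0$. If $c<c_+(v)$, then also $G(y)<1$ for $y<0$.

In the remaining case $c=c_-(v)=c_+(v)$, so $v$ is irrational. The numbers $j+kv$ with $j\in\mathbb Z$ and $k\ge1$ are then dense. Each is an atom of $Z$, because every integer step has positive probability. Hence $G(y)<G(0)=1$ for $y<0$. ∎

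The next argument is the usual comparison method for order-preserving recursions; compare [16].

**Proposition 1.** *For every $\mu>0$ and every initial profile, the solution of (2.2) satisfies $p_t/t\to v(c)$.*

*Proof.* Take $v'<v(c)<v''$ and put $c'=c_-(v')$, $c''=c_-(v'')$. Then $c'<c<c''$. The limit of $w^t$ at $-\infty$ equals $c+\rho^t(w^0_{-\infty}-c)$, so it lies in $(c',c'')$ at some time $t_0$.

Let $b'$ and $b''$ be the sequences $b^0$ of the fronts for $(c',v')$ and $(c'',v'')$. They are nonincreasing, vanish for $i>0$, and tend to $c'$ and $c''$ at $-\infty$. Hence $b^{t_0}$ lies above a translate of $b'$ and below a translate of $b''$.

On nonnegative sequences the map $b^t\mapsto b^{t+1}$ preserves order and is nondecreasing in $c$. Both inequalities therefore persist, and

$$
v't-O(1)\le p_t\le v''t+O(1).
$$

Now let $v'$ and $v''$ tend to $v(c)$. ∎

To pass from (2.2) to DCA, we must show that no other bond is cut. As a starting image we use a faint half edge,

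$$
x^0(i,j)=\frac sc\,g(i,j)\,\mathbf 1[i\le0],\qquad 1\le s\le\tfrac43 . \tag{2.7}
$$

Its edge set is $\{e_i:i\le0\}$, and $w^0=s\chi^0$.

**Lemma 4.** *Let $(w^t)$ be a front, or the solution of (2.2) with $w^0=s\chi^0$. Then:*

(i) *$h^t\ge0$ and $\sup_{t,i}h^t_i<2$.*

(ii) *$-1\le\varphi^t\le4/3$.*

(iii) *For a front with $v\le1/2$, we have $\sup_{t,i}(r*\varphi^t)_i<1$.*

*Proof.* All sequences below are uniformly bounded. We first claim that there is $\eta=\eta(\mu)<1$ such that, for every $D>0$ and every $p$,

$$
f_i\le D\ \ (i<p),\qquad f_p\le\tfrac32D,\qquad f_i\le0\ \ (i>p)\qquad\Longrightarrow\qquad\kappa*f\le\eta D. \tag{2.8}
$$

It suffices to take $f$ equal to its upper bound. With $k=p-i$, Lemma 1 gives

$$
(\kappa*f)_i<(\bar\kappa*f)_i=D\Big(1-\sum_{j>k}\bar\kappa_j+\tfrac12\bar\kappa_k\Big)\le D .
$$

The limits of $\kappa*f$ at $\mp\infty$ are $\rho D$ and $0$, so its supremum is less than $D$. This proves (2.8).

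*Proof of (i).* Nonnegativity holds for every profile. We have $h^{t+1}=\kappa*f$ with $f_i=b^t_i-b^t_{i+1}$. This sequence equals $h^t_i$ for $i<p_t$, is at most $h^t_i+1$ at $i=p_t$, and vanishes beyond.

Put $D=\max(2,\sup h)$. Then $D+1\le\frac32D$, so $h^{t+1}\le\eta D$ by (2.8). For the start (2.7) we also have $h^0\le4/3$. Hence $D=2$ and $\sup h<2$.

*Upper bound in (ii).* Put $d^t=b^{t+1}-b^t$ and $q^t=w^t-b^t$. The sequence $q^t$ vanishes for $i\le p_t$ and lies in $[0,1)$ elsewhere. By (2.2),

$$
\varphi^{t+1}=\kappa*d^t+q^{t+1},\qquad d^t=\varphi^t-q^{t+1}. \tag{2.9}
$$

In particular, $d^t_i=\varphi^t_i$ for $i\le p_{t+1}$, while $d^t_i=-b_i^t\le0$ for $i>p_{t+1}$.

Put $E=\max(4/3,\sup\varphi)$. Then $\varphi^{t+1}_i\le\rho E$ for $i\le p_{t+1}$, and $\varphi_i^{t+1}\le1+E/4$ beyond. For the start (2.7),

$$
\varphi^0=(1-\rho)c+s(\kappa*\chi^0-\chi^0)\le1+s/4\le4/3 .
$$

These bounds exclude $E>4/3$.

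*Lower bound in (ii).* For $i>p_t$ we have $\varphi_i^t=w_i^{t+1}\ge0$. Put $T_k=\sum_{j\ge k}\kappa_j$, and let $A$ be the least number with $A\ge1-\rho/2$ such that

$$
\varphi^t_i\ge-A-T_{p_t-i+1}\qquad\text{for all }t\text{ and all }i\le p_t. \tag{2.10}
$$

Then

$$
d^t_i\ge-(A+T_{p_t-i+1})\chi^t_i+\chi_i^{t+1}-\chi_i^t .
$$

For a bond that is cut at time $t$, this follows from (2.9) and $q^{t+1}\le1-\chi^{t+1}$. For the other bonds it follows from $d^t_i=b_i^{t+1}\ge\chi_i^{t+1}$.

Fix $i\le p_{t+1}$ and put $m=p_t-i$, $m'=p_{t+1}-i$. By Lemma 1(ii) and $T_0\ge\rho/2$,

$$
\sum_{j\le m}\kappa_jT_{m-j+1}=\sum_{k>m}(\kappa*\kappa)_k-\sum_{j>m}\kappa_jT_{m-j+1}\le\Big(2-\frac\rho2\Big)T_{m+1}.
$$

Consequently,

$$
\begin{aligned}
\varphi_i^{t+1}=(\kappa*d^t)_i&\ge-A(\rho-T_{m+1})-\Big(2-\frac\rho2\Big)T_{m+1}+T_{m+1}-T_{m'+1}\\
&\ge-\rho A-T_{m'+1}.
\end{aligned}
$$

For the start (2.7) and $i\le0$, we also have

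$$
\varphi^0_i=(1-\rho)(c-s)-sT_{1-i}\ge-\tfrac13-T_{1-i}.
$$

Thus (2.10) holds with $\max(\rho A,1/3)$ in place of $A$. Minimality forces $A=1-\rho/2$. Since $T_1\le\rho/2$, we obtain $\varphi^t\ge-1$.

*Proof of (iii).* If $v\le0$, then $d^t\le0$. Hence $\varphi^t\le1$ by (2.9), and $r*\varphi^t\le R$.

Let $0<v\le1/2$. At each step the tip either pauses or advances by one pixel, and every advance is preceded by a pause. Put

$$
D=\max\Big(\tfrac45,\ \sup\{\varphi^t_i:\ t\in\mathbb Z,\ i\le p_t\}\Big).
$$

Suppose that $p_{t+1}=p_t+1$. Then $p_t=p_{t-1}$, so $d^{t-1}\le D\chi^t$, and (2.9) gives

$$
\varphi^t_{p_t}\le\tfrac34D,\qquad \varphi^t_{p_t+1}\le1+\tfrac14D\le\tfrac32D . \tag{2.11}
$$

Therefore (2.8) applies to $d^t$ with $p=p_{t+1}$, both at advances and at pauses. It gives $\varphi_i^{t+1}\le\eta D$ for $i\le p_{t+1}$. Hence $D=4/5$.

For $i>p_{t+1}$ we have $\varphi^t_i=w_i^{t+1}<1$. At a pause we thus get $\varphi^t\le1$ and $r*\varphi^t\le R$. At an advance to $p=p_{t+1}$, (2.11) gives

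$$
\varphi^t_i\le\Psi_i:=1+\tfrac15\big(\mathbf 1[i=p]-\mathbf 1[i=p-1]-\mathbf 1[i<p]\big).
$$

Since $\Psi>0$, Lemma 1 yields, with $k=i-p$,

$$
(r*\Psi)_i<(\bar r*\Psi)_i=1+\tfrac15\Big(\bar r_k-\bar r_{k+1}-\sum_{j>k}\bar r_j\Big)\le1 .
$$

The limits of $r*\Psi$ at $\pm\infty$ are at most $R$, so its supremum is less than one. ∎

**Theorem 1.** *Let $1<c<\sigma$.*

(i) *Let $\mu<12$, and start DCA at the image (2.7). For every $t$, the edge set of $x^t$ is a half-line $\{e_i:i\le p_t\}$, and $p_t/t\to v(c)$.*

(ii) *Let $c$ and $v$ be as in Lemma 3, and assume that $\mu<12$ or $v\le1/2$. Then DCA has an orbit $(\bar x^t)_{t\in\mathbb Z}$ whose edge set at time $t$ is exactly $\{e_i:i\le vt\}$.*

*Proof.* Take the corresponding solution of (2.2), and define odd images from it by (2.4). By Lemma 4(i), their horizontal differences are uniformly less than one in absolute value.

Their vertical differences off $\Gamma$ are bounded in absolute value by $\sup|r*\varphi^t|$. Lemma 4(ii) gives

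$$
-R\le r*\varphi^t\le\tfrac43R,
$$

and $\frac43R<1$ exactly when $\mu<12$. For fronts with $v\le1/2$, we use Lemma 4(iii) for the upper bound instead.

Thus no bond outside $\Gamma$ is cut. By Lemma 2 the images form an orbit of (1.1). Proposition 1 and Lemma 3 give the positions of the tips. ∎

**Remark 1.** For large $\mu$, some upper bound on $v$ is necessary in (ii). Let $v\to\infty$ with $c=c_-(v)$. Then $c\to\sigma$ and $G(y)\to1$ for each $y$, so $b^0\to\chi^0$ pointwise and boundedly. Since $r*\kappa=2r-\kappa$,

$$
(r*\varphi^0)_1\longrightarrow R+\sum_{j\ge1}(r_j-\kappa_j).
$$

As $\mu\to\infty$, this limit tends to $1+1/\pi-1/4>1$. Fast fronts then cut bonds off $\Gamma$.

**Corollary 1.** *The function $v(c)$ is continuous and nondecreasing from $(1,\sigma)$ onto $\mathbb R$, and $v(\sigma/c)=-v(c)$. It takes each rational value on an interval of positive length, and it is rational for almost every $c$. It vanishes exactly on $[c_-,c_+]$, where*

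$$
c_\pm=(1+4\mu)^{1/4}\Lambda^{\pm1/2},\qquad \Lambda=\frac{\sqrt{1+4\mu}+\sqrt{1+8\mu}}{1+\sqrt{1+4\mu}} . \tag{2.12}
$$

*As $c\downarrow c_+$, we have $v(c)\sim\log\rho/\log(c-c_+)$.*

*Proof.* The first assertions hold because $\nu$ is even and charges every open interval. In the variable $\log c$, the interval on which the speed equals $v$ has length $\nu(\{v\})$. Summed over $v\in\mathbb Q$, these lengths give the total length $\log\sigma$.

Next,

$$
\nu(\{0\})=\sum_{k\ge1}\frac{\kappa_0^{*k}}k=-\frac1{2\pi}\int_{-\pi}^\pi\log(1-\hat\kappa)\,d\theta=\frac1{4\pi}\int_{-\pi}^\pi\log\frac{a+4}a\,d\theta=\log\Lambda .
$$

The last step uses that $\log(z^2+2-2\cos\theta)$ has mean $2\operatorname{arsinh}(z/2)$ for $z>0$. By symmetry, $2\nu((-\infty,0))=\log\sigma-\log\Lambda$, which gives (2.12).

For $v=v(c)>0$ we have

$$
\nu((0,v))\le\log(c/c_+)\le\nu((0,v]). \tag{2.13}
$$

Only terms with $k\ge1/v$ contribute to the right side, so it is at most $\rho^{1/v}/(1-\rho)$. With $k=\lfloor1/v\rfloor+1$, the left side is at least $\kappa_1\kappa_0^{*(k-1)}/k$. Moreover, $(\kappa_0^{*k})^{1/k}\to\max\hat\kappa=\rho$. Hence $\log\log(c/c_+)\sim(\log\rho)/v$ as $c\downarrow c_+$. ∎

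**Remark 2.** Consider a single column of the data. Its least energy without a cut is $\mu c^2/(2\sigma)$, and cutting it at the step costs $\mu/2$. These agree at $c_0=\sqrt\sigma$, the discrete form of the contrast threshold of [2]. By (2.12), $c_0$ is exactly the geometric mean of $c_-$ and $c_+$.

As $\mu\to\infty$, $\Lambda$ tends to $1+\sqrt2$, which recovers the static trapping constant of the square lattice [14]. A logarithmic onset of motion also occurs in piecewise linear lattice differential equations [8].

### 2.3 Preconditioners and preconditioned fronts

The algorithm of [7] has the same fixed points for every preconditioner and every choice of extrapolation parameters. Since $\rho<1$, the only candidate for a fixed point with edge set $\{e_i:i\le0\}$ has $w_i=G(-i)$, with $v=0$. By (2.6) and Theorem 1, such a fixed point exists exactly when $c_-\le c<c_+$.

The speed does depend on the preconditioner. Fix $\gamma\ge1+8\mu$ and $\ell\ge1$. Obtain $x^{t+1}$ from $x^t$ by $\ell$ Richardson steps

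$$
x\leftarrow x+\gamma^{-1}\big(g+\mu\nabla^*(\chi^t\nabla x^t)-(I-\mu\Delta)x\big), \tag{2.14}
$$

without extrapolation. This preconditioner is feasible in the sense of [7].

The matrix $Q=I-(\mu/\gamma)\mathcal L$ is nonnegative, has positive diagonal, and has row sums at most $1-1/\gamma$. Let $\kappa^{(m)}$, $m\ge0$, be the convolution kernel of $(2\mu/\gamma)J^*Q^mJ$. It is even and nonnegative, and $\kappa_j^{(m)}>0$ exactly when $|j|\le m$. The Neumann series and (2.4) give $\sum_m\kappa^{(m)}=\kappa$.

Draw i.i.d. pairs $(j,m)$ with probabilities $\kappa_j^{(m)}/\rho$, and regard each as a step $j$ of duration $\lfloor m/\ell\rfloor+1$. Let $S_k$ and $\Theta_k$ be the position and the elapsed time after $k$ steps. Put

$$
\nu_\ell=\sum_{k\ge1}\frac{\rho^k}k\operatorname{Law}(S_k/\Theta_k).
$$

Its atoms are exactly the rationals in $(-\ell,\ell)$. Define $v_\ell(c)$ by (1.3) with $\nu_\ell$ in place of $\nu$.

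**Theorem 2.** *Assume $\rho c<2$, which holds for all $c\in(1,\sigma)$ if $\mu\le2$. If*

$$
\nu_\ell((-\infty,v))\le\log c<\nu_\ell((-\infty,v]),
$$

*then the preconditioned iteration has an orbit with edge sets $\{e_i:i\le vt\}$. For almost every $c$, this condition holds with $v=v_\ell(c)$.*

*Moreover, $v_\ell(c)$ has the sign of $v(c)$, and $|v_\ell(c)|$ is nondecreasing in $\ell$ with limit $|v(c)|$.*

*Proof.* Define $G$ as before, with $S_k+v\Theta_k$ in place of $S_k+kv$. By (2.5), $G(y)\ge1$ exactly for $y\ge0$. Put $b_i^t=G(vt-i)\mathbf 1[i\le vt]$ and

$$
U^t=\frac{2\mu}\gamma\sum_{m\ge0}Q^mJ\big(c-b^{\,t-1-\lfloor m/\ell\rfloor}\big).
$$

Conditioning on the first step shows that $c-U^t(i,1)=G(vt-i)$. Also,

$$
U^{t+1}=Q^\ell U^t+\frac{2\mu}\gamma\sum_{m<\ell}Q^mJ(c-b^t).
$$

This is the result of $\ell$ steps (2.14) for the odd image $(c-U^t)/2$, provided its edge set lies in $\Gamma$. Since $0\le b^t\le c$, comparison with (2.4) for $b=0$ gives $0\le U^t\le\rho c$. All differences off $\Gamma$ are therefore at most $\rho c/2<1$ in absolute value. The assertion about almost every $c$ holds because $\nu_\ell$ is purely atomic.

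Finally, use the same pairs $(j,m)$ for all $\ell$. Then $S_k$ does not depend on $\ell$, while $\Theta_k$ decreases to $k$. Hence $\nu_\ell$ and $\nu$ agree on $(-\infty,0)$ and on $\{0\}$. For $u>0$, the mass $\nu_\ell((0,u])$ decreases to $\nu((0,u])$. The claims about the quantiles follow by symmetry. ∎

## 3 Consequences for imaging

### 3.1 Image denoising

The table evaluates the thresholds, in the original intensity units, for parameters used in [7]. The last row is a segmentation setting.

| $\mu$ | $\lambda$ | $\tau$ | $c_-$ | $c_0$ | $c_+$ | $\sigma\tau$ |
|---|---|---|---|---|---|---|
| 1.5 | 0.005 | 0.058 | 0.072 | 0.094 | 0.123 | 0.153 |
| 3 | 0.01 | 0.058 | 0.080 | 0.110 | 0.150 | 0.208 |
| 100 | 0.01 | 0.010 | 0.030 | 0.045 | 0.068 | 0.200 |

For $\mu=3$, for example, a half edge of contrast $0.13$ is never completed, although the energy prefers the complete edge. A half edge of contrast $0.09$ is never erased, although the energy prefers no edge. Such behaviour persists on finite, slightly noisy images.

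**Theorem 3.** *Let $v$ be rational, let $c_-(v)<c<c_+(v)$, and assume that $\mu<12$ or $v\le1/2$. There are $\varepsilon,L>0$ with the following property.*

*Let $m,n\ge L$, and run DCA with Neumann conditions on $\Omega=[-n,n]\times[1-m,m]$. Suppose that the data and the starting image differ from $g$ and $\bar x^0$ by at most $\varepsilon$ at each pixel. Then the edge set of $x^t$ is exactly $\{e_i:-n\le i\le vt\}$ for all $t\ge0$ with $|v|t\le n-L$.*

*Proof.* By (2.6) and the proof of Theorem 1, the absolute values of all differences of $\bar x^t$ stay at some distance $\delta>0$ from $1$.

Restricted to $\Omega$, the image $\bar x^{t+1}$ satisfies the Neumann version of (1.1) up to a residual. This residual is $\mu$ times a sum of differences across bonds leaving $\Omega$. By Lemma 2, differences in row $j$ are $O(R^{|j|})$. Horizontal differences also tend to zero away from the tip, uniformly in $t$, because the $h^t$ are translates of finitely many sequences vanishing at infinity. For large $L$, the residual is therefore at most $\varepsilon$ whenever $|v|(t+1)\le n-L$.

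Let $y^t=x^t-\bar x^t$, and suppose that the two edge sets agree at time $t$. By the maximum principle, the data error and the residual contribute at most $2\varepsilon$ to $\|y^{t+1}\|_\infty$.

The remaining contribution is odd. It is driven by the error in $b^t$, which is at most $2\|y^t\|_\infty$. On the upper half of $\Omega$, its equation has the extra diagonal term $2\mu$ in row $1$, where its source lies. The maximum principle gives

$$
\|y^{t+1}\|_\infty\le2\varepsilon+\frac{2\mu}{1+2\mu}\|y^t\|_\infty .
$$

Choose $\varepsilon$ with $4\varepsilon(1+2\mu)<\delta$, and then choose $L$. By induction, $\|y^t\|_\infty\le2\varepsilon(1+2\mu)$ and the edge sets agree. ∎

### 3.2 Image segmentation at high resolution

The model (ATQ) approximates an anisotropic Mumford–Shah functional when $\mu$ is proportional to $h^{-2}$ and $\lambda$ to $h^{-1}$, where $h$ is the mesh size [4]. In this scaling the threshold $c_+$ has a positive limit in intensity units. An edge of fixed contrast thus corresponds to a convergent ratio $c/c_+$.

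**Theorem 4.** *Let $\mu\to\infty$.*

(i) *If $c/c_+\to K>1$, then $v(c)\sim\pi\log K/\log\mu$.*

(ii) *If $c=\mu^\alpha$ with $0<\alpha<1/2$, then $v(c)\to-\frac12\cot(2\pi\alpha)$.*

*Proof.* Let $I_\mu$ be the set of integers $k$ with $(\log\mu)^2\le k\le\sqrt\mu/\log\mu$. Then

$$
\sum_{k\in I_\mu}\frac1k\sim\frac12\log\mu\sim\nu(\mathbb R).
$$

Along any sequence $k\in I_\mu$, (2.1) gives $\hat\kappa(\xi/k)^k\to e^{-|\xi|/2}$. Also, $0<\hat\kappa(\theta)\le1-|\theta|/5$ for $|\theta|\le\pi$, which supplies the majorant $e^{-|\xi|/5}$. Fourier inversion and dominated convergence yield

$$
\sup_{k\in I_\mu}\ \sup_j\big|k\kappa_j^{*k}-f(j/k)\big|\to0,\qquad f(u)=\frac2{\pi(1+4u^2)} . \tag{3.1}
$$

For (i), put $u=A/\log\mu$ with $A>0$ fixed. On $I_\mu$ we have $ku\to\infty$, so (3.1) gives

$$
\nu((0,u))\ge(1+o(1))\frac{2u}\pi\sum_{k\in I_\mu}\frac1k=\frac A\pi+o(1).
$$

Since $\hat\kappa>0$, we have $\kappa_j^{*k}\le\kappa_0^{*k}$. Hence

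$$
\nu((0,u])\le u\sum_{k\ge1}\kappa_0^{*k}\le\frac u{2\pi}\int_{-\pi}^\pi\sqrt{\frac{a+4}a}\,d\theta=u\Big(\frac{\log\mu}\pi+O(1)\Big)=\frac A\pi+o(1).
$$

Now compare with (2.13), taking $A$ on either side of $\pi\log K$.

For (ii), (3.1) gives $\liminf\nu(B)/\nu(\mathbb R)\ge\int_Bf$ for every bounded open interval $B$. Thus $\nu/\nu(\mathbb R)$ converges weakly to the Cauchy law with density $f$, and its quantiles converge. Since $\log c/\nu(\mathbb R)\to2\alpha$, the limiting speed solves

$$
\tfrac12+\tfrac1\pi\arctan(2v)=2\alpha .
$$

Its solution is $v=-\frac12\cot(2\pi\alpha)$. ∎

In case (i), and in case (ii) with $\alpha<3/8$, the speed is eventually below $1/2$. By Theorem 1(ii) it is then the speed of an orbit of DCA, except possibly at the countably many contrasts $c_+(v)$ with $v\in\mathbb Q$. Such a front traces a unit length of edge in

$$
\frac{2+o(1)}{\pi\log K}\cdot\frac1h\log\frac1h
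$$

iterations, when the contrast is $K$ times the limiting threshold.

## 4 Discussion and Conclusions

Along a straight edge, DCA reduces to a monotone recursion whose fronts are distribution functions of the maximum of a killed random walk. This gives an exact speed for every contrast, closed forms for the contrasts at which edges start to grow or shrink, and the cost of tracing an edge at high resolution.

Several cases remain open. For $\mu\ge12$ we have proved confinement to the line only for fronts with $v\le1/2$ and their small perturbations. We do not know the speed at which confinement first fails. For symmetric Gauss–Seidel preconditioning, and for inexact solvers combined with extrapolation, the range of standing half edges is still given by (2.12). Our speed law does not cover these methods, because its proof requires nonnegative kernels. The isotropic model and oblique edges are also not covered.

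## References

1. E. Sparre Andersen, On the fluctuations of sums of random variables II, *Math. Scand.* 2 (1954).
2. A. Blake, A. Zisserman, *Visual Reconstruction*, MIT Press, 1987.
3. J. Canny, A computational approach to edge detection, *IEEE Trans. Pattern Anal. Mach. Intell.* 8 (1986).
4. A. Chambolle, Image segmentation by variational methods: Mumford and Shah functional and the discrete approximations, *SIAM J. Appl. Math.* 55 (1995).
5. R. Coutinho, B. Fernandez, Extended symbolic dynamics in bistable CML: existence and stability of fronts, *Physica D* 108 (1997).
6. R. Coutinho, B. Fernandez, Fronts and interfaces in bistable extended mappings, *Nonlinearity* 11 (1998).
7. S. Deng, H. Sun, A preconditioned difference of convex algorithm for truncated quadratic regularization with application to imaging, arXiv:2001.01268.
8. G. Fáth, Propagation failure of traveling waves in a discrete bistable medium, *Physica D* 116 (1998).
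9. W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.
10. D. Geman, C. Yang, Nonlinear image recovery with half-quadratic regularization, *IEEE Trans. Image Process.* 4 (1995).
11. S. Gratton, Ph. L. Toint, Iteration complexity of the Difference-of-Convex Algorithm for unconstrained optimization: a simple proof, arXiv:2601.15970.
12. M. Marder, S. Gross, Origin of crack tip instabilities, *J. Mech. Phys. Solids* 43 (1995).
13. J. Qian, A computer-assisted proof of one-cell snaking and lattice trapping for a nonlinear square lattice, arXiv:2611.33208.
14. L. I. Slepyan, *Models and Phenomena in Fracture Mechanics*, Springer, 2002.
15. R. Thomson, C. Hsieh, V. Rana, Lattice trapping of fracture cracks, *J. Appl. Phys.* 42 (1971).
16. H. F. Weinberger, Long-time behavior of a class of biological models, *SIAM J. Math. Anal.* 13 (1982).
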